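# When Does the Responsive Distribution of a G-normal Random Variable Determine the Measurement?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim\mathcal N(0,[\underline\sigma^2,\overline\sigma^2])$ be $G$-normal, with $0<\underline\sigma<\overline\sigma$. Each measurement $\phi$ selects a responsive distribution $\mu_\phi$, the terminal law of an optimally controlled diffusion, for which
$$\mathbb E[\phi(X)]=\int_{\mathbb R}\phi\,d\mu_\phi .$$
We ask whether $\mu_\phi$ determines $\phi$ up to a positive factor. We consider nonzero continuous measurements that decay faster than every power and have finitely many inflection points. In this class the answer depends on the ratio $\overline\sigma/\underline\sigma$: the ratios for which determination fails form a countable dense subset of $(1,\infty)$. If rapid decay is weakened to any fixed polynomial rate, determination fails for every ratio.

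The proof continues the switching curves of the optimal control analytically beyond the time horizon, until they collide or time tends to infinity. In both cases the curvature of the value function converges, after rescaling, to a self-similar profile. A second measurement with the same response can exist only if the Dirichlet spectra of the nodal intervals of this profile share an excited eigenvalue.

## 1 Introduction

Peng's $G$-expectation [16] describes volatility uncertainty by a sublinear functional $\mathbb E$ in place of a single probability. Fix $0<\underline\sigma<\overline\sigma$, and write
$$\sigma(r)=\begin{cases}\overline\sigma,&r\ge0,\\ \underline\sigma,&r<0,\end{cases}\qquad G(r)=\tfrac12\sigma^2(r)\,r,\qquad \kappa=\overline\sigma/\underline\sigma .$$
For a $G$-normal variable $X$ and a bounded continuous function $\phi$, called a *measurement*, the function $u^\phi(t,x)=\mathbb E[\phi(x+\sqrt tX)]$ is the bounded solution of the $G$-heat equation
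$$u_t=G(u_{xx}),\qquad u(0,\cdot)=\phi. \tag{1.1}$$
The value $\mathbb E[\phi(X)]$ is the largest expected payoff at time $1$ over martingales with volatility in $[\underline\sigma,\overline\sigma]$. It is attained by
$$dX_t^*=\sigma\big(u^\phi_{xx}(1-t,X_t^*)\big)\,dB_t,\qquad X_0^*=0. \tag{1.2}$$
This one-dimensional equation has a unique weak solution [18, Exercise 7.3.3]. Pei, Peng, Yue and Zheng [15] call the law $\mu_\phi$ of $X_1^*$ the *responsive distribution* of $\phi$, and compute it by coupled trinomial trees. Maximizing laws appeared earlier, as "realizations", in the Stein characterization of Hu, Peng and Song [8].

The examples in [15] show that different measurements can produce very different responses. We study the inverse question: does the response reveal which measurement was made? Multiplying $\phi$ by a positive constant does not change $\mu_\phi$. Without decay, much more can be lost. For instance, an infinite-dimensional family of S-shaped payoffs leads to one and the same oscillating Brownian motion (Chen, Epstein and Zhang [5]). We therefore consider localized measurements.

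**Definition 1.1 (Localized measurements).** Let $\mathcal D$ be the set of continuous functions $\phi\not\equiv0$ with $\phi(x)=O(|x|^{-p})$ at infinity for every $p$. Let $\mathcal D_f$ consist of those $\phi\in\mathcal D$ with *finitely many inflection points*. This means that $\mathbb R$ splits into finitely many intervals, on each of which $\phi$ is convex or concave.

The class $\mathcal D_f$ contains all nonzero compactly supported splines, including butterfly and condor payoffs. In Definition 3.1 we describe a countable set $\mathcal R$ of *resonant* ratios in terms of eigenvalues of the harmonic oscillator. Our results are as follows.

1. If $\kappa\notin\mathcal R$, $\phi\in\mathcal D_f$, $\psi\in\mathcal D$ and $\mu_\phi=\mu_\psi$, then $\psi=c\phi$ for some $c>0$ (Theorem 4.1).
2. For a dense set of ratios there are non-proportional $\phi,\psi$ with Gaussian decay, two inflection points each, and $\mu_\phi=\mu_\psi$ (Theorem 5.1).
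3. For every ratio there is such a pair if $\psi$ need only decay at a prescribed polynomial rate (Theorem 5.1).

The closest earlier work concerns the linear heat equation. Marr's conjecture in mathematical vision asks whether the zeros of $u_{xx}$ determine the initial datum. Following the fingerprint theorems of Yuille and Poggio [19], Allen and Kon [1] proved it on the line for exponentially decaying data and disproved it for algebraic decay. They expand the solution in the moments of the datum and use the fact that the zeros of a Hermite polynomial of degree at least two are not all zeros of another one. Our non-resonance condition is the counterpart of that fact. For (1.1) there is no moment expansion, and the condition fails on a dense set of ratios.

We replace the expansion by a convergence theorem for sign-changing solutions (Theorem 3.1). For data of one sign, the large-time behaviour of (1.1) was determined by Kamin, Peletier and Vázquez [9], and for general homogeneous operators by Armstrong and Trokhimtchouk [3]; see [14] for bounded domains. Caffarelli and Stefanelli [4] constructed sign-changing self-similar solutions by shooting, a method that we also use. Theorem 3.1 shows that, in one dimension and with finitely many sign changes, self-similar profiles describe both the large-time behaviour and the multiple zeros of $u_{xx}$. Its proof uses the method of intersection comparison [6, 13].

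The paper proceeds as follows. Section 2 relates the response to the switching curves of the optimal control. Section 3 introduces the profiles and the resonant ratios. Section 4 proves the identification theorem, Section 5 constructs the counterexamples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 The Switching Curves of the Optimal Control

In this section we show that the response fixes the sign of $u_{xx}$. We then show that the curves across which this sign changes are analytic until they collide.

### 2.1 The auxiliary equation

We use standard facts about
$$z_t=\tfrac12A(t,x)z_{xx},\qquad A\text{ measurable},\quad \underline\sigma^2\le A\le\overline\sigma^2. \tag{2.1}$$
Solutions are continuous, have $z_t,z_{xx}\in L^2_{\rm loc}$, and satisfy the equation almost everywhere.

- **(P1)** The supremum of $|z|$ on a rectangle controls, on smaller rectangles, the $L^2$ norms of $z_t,z_{xx}$ and the parabolic $C^{1+\alpha}$ norm of $z$, for some $\alpha>0$ [10, 12].
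- **(P2)** The weak and strong maximum principles and Hopf's lemma hold [12]. On unbounded domains we apply the weak principle to functions of polynomial growth.
- **(P3)** Solutions of (1.1) satisfy interior parabolic $C^{2+\alpha}$ estimates. If $\phi\in C_b^\infty$, they are $C^{2+\alpha}$ up to $t=0$ [11].

As in [15], put
$$w^\phi=\sigma^2(u^\phi_{xx})\,u^\phi_{xx}=2u^\phi_t,\qquad \beta(r)=r/\sigma^2(r),$$
so that $u^\phi_{xx}=\beta(w^\phi)$. Difference quotients of $u^\phi$ in time solve equations of the form (2.1). Hence $w^\phi$ has the regularity in (P1), and it solves
$$\beta(w)_t=\tfrac12w_{xx},\qquad\text{equivalently}\qquad w_t=\tfrac12\sigma^2(w)w_{xx}. \tag{2.2}$$
Positive multiples and locally uniform limits of solutions of (2.2) are solutions. By (P1), locally uniform convergence of solutions implies that of their first space derivatives.

**Lemma 2.1 (Sign criterion).** *If $\mu_\phi=\mu_\psi$, then $w^\phi w^\psi\ge0$ on $(0,1)\times\mathbb R$. Conversely, if $w^\phi$ and $w^\psi$ have the same sign everywhere, then $\mu_\phi=\mu_\psi$.*

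*Proof.* Let $X^*$ solve (1.2) for $\phi$. If $\mu_\phi=\mu_\psi$, then $E\psi(X_1^*)=u^\psi(1,0)$, and Itô's formula gives
$$E\int_0^1\Big[G(u^\psi_{xx})-\tfrac12\sigma^2(w^\phi)u^\psi_{xx}\Big](1-t,X_t^*)\,dt=0 .$$
The integrand is nonnegative, and it is positive on the open set $\{w^\phi w^\psi<0\}$. For bounded continuous $f\ge0$ with $f\not\equiv0$, (P2) gives $Ef(X_t^*)\ge-u^{-f}(t,0)>0$. Thus $X_t^*$ charges every open interval, and the open set is empty. For the converse, the two equations (1.2) coincide. $\square$

### 2.2 Sign changes and regular times

Let $S(f)$ be the number of sign changes of a continuous function $f$. It is lower semicontinuous under pointwise convergence. We call a time $t$ *regular* for $w$ if $w(t,\cdot)$ has finitely many zeros, all simple.

**Lemma 2.2 (Sturm property).** *Let $w,\hat w$ be continuous on $[t_1,t_2]\times\mathbb R$ and solve (2.2) for $t>t_1$. Assume that both have polynomial growth, or that $w\ne\hat w$ outside a bounded set. Then $S(w(t)-\hat w(t))$ is nonincreasing.*

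**Lemma 2.3 (Regular times).** *Let $w$ be a solution of (2.2) of polynomial growth, defined for $t$ near $t_0$, with $w(t_0)\not\equiv0$ and $S(w(t_0))<\infty$.*

*(i) Every interval $(t_0,t_0+\delta)$ contains a regular time.*

*(ii) If $t_0$ is regular, so are all slightly later times. Their zeros are given by continuous curves issuing from the zeros of $w(t_0)$.*

The proofs are given in Appendix A.1.

**Lemma 2.4.** *If $\phi\in\mathcal D$, then $w^\phi(t,\cdot)$ decays faster than every power, locally uniformly in $t>0$, and*
$$\int\beta(w^\phi)\,dx=\int x\,\beta(w^\phi)\,dx=0. \tag{2.3}$$
*If $\phi\in\mathcal D_f$, then $S(w^\phi(t))<\infty$ for all $t>0$.*

*Proof.* All moments of $X$ are finite, so $u^\phi$ decays rapidly. By (P3), so do $u^\phi_x$ and $u^\phi_{xx}$. Integration by parts gives (2.3).

Now suppose that $\phi$ is convex or concave between $N$ break points. Interpolate $\phi$ linearly on a finite grid containing these points, extend by constants, and mollify below the grid spacing. This yields $\phi_n\in C_b^\infty$ with $\phi_n\to\phi$ uniformly and $S(\phi_n'')\le2N+2$. By Lemma 2.2 with $\hat w=0$, the same bound holds for $w^{\phi_n}(t)$. By (P3) it passes to the limit. $\square$

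### 2.3 Regularity of the switching curves

**Lemma 2.5.** *Near a simple zero of a solution $w$ of (2.2), the derivatives $w_t,w_{xx}$ are bounded and the zero curve is $C^1$. If solutions $w_n$ converge locally uniformly to $w$, their zero curves converge in $C^1$ near that point.*

**Proposition 2.1 (Analytic continuation).** *Let $\phi\in\mathcal D$, and let $t_1>0$ be regular for $w=w^\phi$. There is $t_*\in(t_1,\infty]$ with the following properties.*

*(i) All times in $[t_1,t_*)$ are regular. The zeros form continuous curves $\gamma_1<\dots<\gamma_K$, which are real analytic on $(t_1,t_*)$.*

*(ii) If $t_*<\infty$, then $w(t_*,x_*)=w_x(t_*,x_*)=0$ for some $x_*$.*

Both statements are proved in Appendix A.2.

## 3 Self-Similar Limits and Resonant Ratios

We treat large times and collisions together, using a sign $\nu$. Set
$$W(s,y)=w(e^{2s},e^sy)\quad(\nu=1),\qquad W(s,y)=w(t_*-e^{-2s},\,x_*+e^{-s}y)\quad(\nu=-1).$$
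In both cases (2.2) becomes
$$W_s=\sigma^2(W)W_{yy}+\nu yW_y. \tag{3.1}$$
Properties (P1) and (P2) and Lemmas 2.2, 2.3 and 2.5 carry over to these variables.

### 3.1 Profiles

A *profile* with exponent $\lambda\in\mathbb R$ is a $C^1$ function $F$ with simple zeros that satisfies
$$\sigma^2(F)F''+\nu yF'+\lambda F=0 \tag{3.2}$$
between its zeros. Then $e^{-\lambda s}F(y)$ solves (3.1). On an interval where $\sigma(F)=\sigma$, the substitution $F(y)=e^{-\nu z^2/4}f(z)$, $z=y/\sigma$, gives
$$-f''+\tfrac14z^2f=\mathcal Ef,\qquad \mathcal E=\lambda-\nu/2. \tag{3.3}$$

Let $\mathcal E_1(I)<\mathcal E_2(I)<\cdots$ be the Dirichlet eigenvalues of (3.3) on an interval $I$. They are analytic in the finite endpoints of $I$, with positive derivative in the left endpoint and negative derivative in the right one.

By the asymptotics of parabolic cylinder functions, each tail of a profile is asymptotic to a nonzero multiple of one of the following.

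| | recessive | dominant |
|---|---|---|
| $\nu=1$ | $\lvert y\rvert^{\lambda-1}e^{-y^2/2\sigma^2}$ | $\lvert y\rvert^{-\lambda}$ |
| $\nu=-1$ | $\lvert y\rvert^{\lambda}$ | $\lvert y\rvert^{-\lambda-1}e^{y^2/2\sigma^2}$ |

An *eigenprofile* is a profile whose two tails are recessive.

**Lemma 3.1 (Shooting).**

*(i) Fix $y_0$ and Cauchy data $F(y_0)\neq0$, $F'(y_0)$, and let $F_\lambda$ be the corresponding profile. There are strictly increasing sequences $\lambda_i^\pm\to\infty$ such that $F_\lambda$ has exactly $\#\{i\ge1:\lambda_i^\pm<\lambda\}$ zeros in $\pm(y-y_0)>0$. Its tail on that side is recessive exactly when $\lambda$ is one of the $\lambda_i^\pm$.*

*(ii) For each $k\ge0$ and each sign of the left tail, there is exactly one eigenprofile with $k$ zeros, up to a positive factor. Its zeros and its value of $\mathcal E$ do not depend on $\nu$. We have $\mathcal E=\frac12$ for $k=0$, $\mathcal E=\frac32$ for $k=1$, and $\mathcal E>\frac32$ for $k\ge2$.*

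The proof is given in Appendix A.3.

### 3.2 Resonance

Let an eigenprofile have zeros $\zeta_1<\dots<\zeta_k$, nodal intervals $I_0,\dots,I_k$, and volatility $\sigma_i$ on $I_i$. Then
$$\mathcal E_1(I_0/\sigma_0)=\dots=\mathcal E_1(I_k/\sigma_k)=\mathcal E. \tag{3.4}$$
Conversely, a solution of (3.4) with alternating volatilities gives an eigenprofile, by gluing principal eigenfunctions with matching slopes.

**Definition 3.1 (Resonant ratio).** The ratio $\kappa$ is *resonant* if, for some eigenprofile with $k\ge2$ zeros, the $k+1$ spectra $\{\mathcal E_j(I_i/\sigma_i):j\ge1\}$ have a common point other than $\mathcal E$. We write $\mathcal R$ for the set of resonant ratios.

By scaling, this condition depends only on $\kappa$.

**Proposition 3.1.** *The set $\mathcal R$ is at most countable.*

*Proof.* Fix $k\ge2$, and scale so that $\sigma_i=1$ for even $i$ and $\sigma_i=r$ for odd $i$. The relevant values are $r=\kappa^{\pm1}$, but the proof of Lemma 3.1 gives a unique solution of (3.4) for every $r>0$.

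This solution is analytic in $r$. Indeed, let $(\delta\zeta_1,\dots,\delta\zeta_k,\delta\mathcal E)$ lie in the kernel of the linearized system, with $\delta\mathcal E\ge0$. The first $k$ equations give $\delta\zeta_1\le0,\dots,\delta\zeta_k\le0$ in turn, and the last gives $\delta\mathcal E\le0$. So $\delta\mathcal E=0$, and then every $\delta\zeta_i=0$. The implicit function theorem therefore applies.

At a resonance, $\mathcal E_j(I_0)=\mathcal E_l(I_1/r)$ for some $j,l\ge2$. It suffices to show that, for fixed $j$ and $l$, this analytic equation fails for large $r$.

An eigenvalue is at least the minimum of the potential. Applied to $I_0$ and $I_2$, this gives $\zeta_1\ge-2\sqrt{\mathcal E}$ and $\zeta_2\le2\sqrt{\mathcal E}$. Hence
$$\mathcal E\ge\pi^2r^2/|I_1|^2\ge\pi^2r^2/(16\mathcal E).$$
So $\mathcal E\to\infty$ as $r\to\infty$, and therefore $\zeta_1\to-\infty$. On $I_1/r$ the potential is at most $\mathcal E/r^2$, so
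$$\mathcal E_l(I_1/r)\ge4\pi^2r^2/|I_1|^2\ge4(1-r^{-2})\,\mathcal E .$$
On the other hand, comparison with $(\zeta_1-1,\zeta_1)$ gives
$$\mathcal E_j(I_0)\le j^2\pi^2+\big(\sqrt{\mathcal E}+\tfrac12\big)^2=(1+o(1))\,\mathcal E.\qquad\square$$

### 3.3 Convergence to an eigenprofile

Consider the linear equation
$$Z_s=A(s,y)Z_{yy}+\nu yZ_y,\qquad\underline\sigma^2\le A\le\overline\sigma^2. \tag{3.5}$$
A solution defined for $s$ in a neighbourhood of $[s_0,\infty)$ is called *tame* if, uniformly on bounded time intervals, it is bounded (when $\nu=-1$) or decays faster than every power (when $\nu=1$).

Given $\Lambda>0$, put
$$\omega(y)=(1+y^2)^{-\nu(\Lambda+3)/2},\qquad\|f\|=\sup_{\mathbb R}|f|/\omega,\qquad|f|_R=\max_{[-R,R]}|f|/\omega .$$
We have $A\omega''+\nu y\omega'=-(\Lambda+3+o(1))\omega$ at infinity. We always take $R$ so large that
$$e^{-(\Lambda+1)s}\omega\ \text{ is a supersolution of (3.5) on }|y|\ge R. \tag{3.6}$$
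Also $e^{Cs}\omega$ is a supersolution on the whole line for some $C$, so
$$\|Z(s)\|\le e^{C(s-r)}\|Z(r)\|\qquad(r\le s). \tag{3.7}$$

**Lemma 3.2 (Limits at record times).** *Let $Z$ be a tame solution of (3.5). Put $M(s)=e^{\Lambda s}|Z(s)|_R$ and $\overline M(s)=\max_{[s_0,s]}M$, and suppose that $M$ is unbounded. Then*
$$e^{\Lambda s}\|Z(s)\|\le\overline M(s)\quad\text{for large }s. \tag{3.8}$$
*If $s_n\to\infty$ and $M(s_n)=\overline M(s_n)$, then a subsequence of $Z(s_n+\cdot)/|Z(s_n)|_R$ converges locally uniformly on $\mathbb R^2$, together with its $y$-derivative. The limit $Z^*$ satisfies $|Z^*(0)|_R=1$ and $\|Z^*(s)\|\le e^{-\Lambda s}$ for $s\le0$.*

*Proof.* Comparison with multiples of $e^{-\Lambda s}\omega$ on $|y|\ge R$ gives
$$e^{\Lambda s}\|Z(s)\|\le\max\{e^{\Lambda s_0}\|Z(s_0)\|,\overline M(s)\}.$$
This implies (3.8). The rest follows from (3.7), (3.8) and (P1). $\square$

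**Theorem 3.1 (Self-similar limit).** *Let $W$ be a tame solution of (3.1) with $W(s_0)\not\equiv0$ and $S(W(s_0))<\infty$. Then there are an eigenprofile $F$, with exponent $\lambda$, and numbers $m(s)>0$ such that*
$$\frac{W(s+\tau,y)}{m(s)}\longrightarrow e^{-\lambda\tau}F(y)\qquad(s\to\infty),$$
*locally uniformly in $(\tau,y)$. If $\nu=1$, then also $|W(s,y)|\le Cm(s)(1+|y|)^{-3}$ for large $s$.*

The proof has three parts. Comparison with eigenprofiles having more zeros than $W$ gives compactness. Comparison with profiles having dominant tails shows that a limit with the fewest sign changes is self-similar. A continuity argument then excludes all other limits. The full proof is in Appendix A.4.

## 4 Identification of the Measurement

Two solutions of (3.1) with the same sign solve the same linear equation. The idea is to subtract a multiple of one from the other so that the leading profile cancels. A nonzero remainder must then produce a resonance.

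### 4.1 A lower bound for the remainder

The following estimate is of the type proved by Henry [7]. We include a proof.

**Lemma 4.1.** *Let $\eta_1<\eta_2$ be $C^1$ on $[s_0,\infty)$, with $\eta_i'\to0$, $\eta_i\to\zeta_i$ and $\zeta_1<\zeta_2$. Let $Z$ vanish on these curves and solve (3.5) between them with constant $A=\sigma^2$. Assume that $Z_s$ and $Z_{yy}$ are square integrable there on bounded time intervals. If $Z(s_0)\not\equiv0$ on $(\eta_1,\eta_2)$, then $\|Z(s)\|_{L^2(\eta_1,\eta_2)}\ge ce^{-Cs}$ for some $c,C>0$.*

*Proof.* Put $\theta=(\eta_2-\eta_1)/(\zeta_2-\zeta_1)$ and $g(s,\xi)=Z(s,\eta_1+\theta(\xi-\zeta_1))$. Then $\theta\to1$ and
$$\theta^2g_s=-Lg+b(s,\xi)g_\xi,\qquad L=-\sigma^2\partial_\xi^2-\nu\xi\partial_\xi,$$
where $\epsilon(s):=\sup_\xi|b|/\sigma\to0$.

With Dirichlet conditions, $L$ is self-adjoint in $L^2((\zeta_1,\zeta_2),e^{\nu\xi^2/2\sigma^2}d\xi)$, whose norm we denote by $\|\cdot\|_2$. Moreover $\langle Lg,g\rangle=\sigma^2\|g_\xi\|_2^2$. While $g\ne0$, set
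$$N=\langle Lg,g\rangle/\|g\|_2^2,\qquad d=\|(L-N)g\|_2/\|g\|_2.$$
For almost every $s$,
$$\theta^2N'\le2d(\epsilon\sqrt N-d)\le\tfrac12\epsilon^2N,\qquad\theta^2(\log\|g\|_2)'\ge-N-\epsilon\sqrt N .$$
So $N$ is locally bounded and $g$ never vanishes.

The eigenvalues of $L$ are $c_0j^2+O(1)$, and $d\ge\operatorname{dist}(N,\operatorname{spec}L)$. Hence $d\ge c_1\sqrt N$ whenever $N$ lies in the middle third of a sufficiently high spectral gap. Once $\epsilon<c_1$, the function $N$ cannot cross such an interval upwards. Thus $N$ is bounded, and the second differential inequality gives the claim. $\square$

### 4.2 Rigidity at non-resonant ratios

**Proposition 4.1.** *Let $\kappa\notin\mathcal R$. Let $W,\widetilde W$ be tame solutions of (3.1) with the same sign for $s\ge s_0$, whose zeros are simple and form finitely many continuous curves. If the limit profile $F$ of $W$ has at least two zeros, then $\widetilde W=cW$ for $s\ge s_0$, with $c>0$.*

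*Proof.* **Step 1: choice of $c$.** Let $\eta_1<\eta_2$ be the zero curves converging to the first two zeros $\zeta_1,\zeta_2$ of $F$. They are adjacent, and $\eta_i'\to0$ by Lemma 2.5.

Let $c_-(s)$ and $c_+(s)$ be the infimum and supremum of $\widetilde W/W$ on $(\eta_1(s),\eta_2(s))$. They are positive and finite, because the zeros are simple. By the maximum principle, the intervals $[c_-(s),c_+(s)]$ are nested. Choose $c$ in their intersection, and put $Z=\widetilde W-cW$. Then $Z$ is a tame solution of (3.5) with $A=\sigma^2(W)$, and it vanishes on all the zero curves.

We claim that $Z(s_0)\equiv0$ on $(\eta_1,\eta_2)$. Suppose otherwise.

**Step 2: a nonzero limit.** By Lemma 4.1, Lemma 3.2 applies to $Z$ for some large $\Lambda$ and $R$. Let $Z^*$ be a limit along record times $s_n$. By Theorem 3.1, $Z^*$ vanishes at the zeros of $F$, and on each nodal interval $I_i$ it solves (3.5) with $A=\sigma_i^2$.

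For $s\le0$, the norm of $Z^*(s)$ in $L^2(I_i,e^{\nu y^2/2\sigma_i^2}dy)$ is $O(e^{-\Lambda s})$. This is immediate unless $\nu=1$ and $I_i$ is unbounded. In that case $e^{-\Lambda s-y^2/3\sigma_i^2}$ is a supersolution for large $|y|$. Together with (3.6), comparison on $\tau\le s\le0$ gives
$$|Z^*|\le Ce^{-\Lambda s-y^2/3\sigma_i^2}+e^{\tau}e^{-(\Lambda+1)s}\omega,$$
with $C$ independent of $\tau$. Letting $\tau\to-\infty$ proves the bound.

**Step 3: expansion.** Expand $Z^*$ on $I_i$ in Dirichlet eigenfunctions. The $j$-th coefficient is a multiple of $e^{-\lambda_{ij}s}$, where $\lambda_{ij}=\mathcal E_j(I_i/\sigma_i)+\nu/2$. Letting $s\to-\infty$ shows that it vanishes if $\lambda_{ij}>\Lambda$. Each expansion is therefore a finite sum.

Dirichlet eigenfunctions have nonzero slope at finite endpoints, and $Z^*_y$ is continuous. Hence adjacent intervals carry the same set of exponents, and each exponent that occurs belongs to all $k+1$ spectra. Since $\kappa\notin\mathcal R$, only the exponent $\lambda$ of $F$ occurs. Matching slopes gives $Z^*=c'e^{-\lambda s}F$ for $s\le0$, with $c'\ne0$.

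By $C^1$ convergence, for large $n$ the only zeros of $Z(s_n)$ in $[\eta_1,\eta_2]$ are the endpoints, and these are simple. So $Z/W$ has one sign and is bounded away from zero there. This contradicts $c\in[c_-(s_n),c_+(s_n)]$ and proves the claim.

**Step 4: propagation.** By the maximum principle, $Z=0$ between $\eta_1$ and $\eta_2$ for all $s\ge s_0$. If $Z$ vanishes on one nodal region, then it solves the constant-coefficient equation of an adjacent region on the union of the two. It is therefore analytic in $y$ on that union and vanishes there. After finitely many steps, $Z\equiv0$. $\square$

### 4.3 The identification theorem

**Theorem 4.1 (The response determines the measurement).** *Let $\kappa\notin\mathcal R$, $\phi\in\mathcal D_f$ and $\psi\in\mathcal D$. If $\mu_\phi=\mu_\psi$, then $\psi=c\phi$ for some $c>0$.*

*Proof.* Put $w=w^\phi$ and $\tilde w=w^\psi$. For small $t$ neither vanishes identically, since $u^\phi(t)$ and $u^\psi(t)$ are nonzero and decay.

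By Lemmas 2.3 and 2.4, $w$ has intervals of regular times arbitrarily close to $0$. On such an interval, Lemma 2.1 shows that $\tilde w$ has finitely many sign changes. Hence there are arbitrarily small times $t_1$ that are regular for both functions.

At $t_1$ and at slightly later times, all zeros are simple and $w\tilde w\ge0$, so the two functions have the same zeros and signs. Let $t_*$ be the smaller of the two times given by Proposition 2.1. By analyticity, the zero curves coincide on all of $[t_1,t_*)$, even if $t_*>1$.

*Case 1: $t_*=\infty$.* Use the variables with $\nu=1$. By Theorem 3.1 and dominated convergence, (2.3) passes to the limit profile $F$. Thus $\beta(F)$ is orthogonal to all affine functions, and $F$ has at least two zeros.

*Case 2: $t_*<\infty$.* One of the two functions has a multiple zero $(t_*,x_*)$. The remaining argument is symmetric, so say that it is $w$. Use the variables with $\nu=-1$. By (P1), $W(s,y)=O(e^{-(1+\alpha)s})$ for each $y$, whereas Theorem 3.1 gives $m(s+1)/m(s)\to e^{-\lambda}$. Hence $\lambda>1$, that is, $\mathcal E>\frac32$. By Lemma 3.1, $F$ has at least two zeros.

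In both cases Proposition 4.1 gives $\tilde w(t_1)=c(t_1)w(t_1)$ with $c(t_1)>0$. Integrating twice and using the decay, we get $u^\psi(t_1)=c(t_1)u^\phi(t_1)$. As $t_1\to0$, we have $u^\phi(t_1)\to\phi$ and $u^\psi(t_1)\to\psi$ uniformly. So $c(t_1)\to\|\psi\|_\infty/\|\phi\|_\infty$, and the theorem follows. $\square$

## 5 Distinct Measurements with the Same Response

We now show that Theorem 4.1 needs both an exceptional set of ratios and more than polynomial decay.

**Theorem 5.1 (Failure of identification).** *In each of the following cases there are even, non-proportional $C^2$ measurements $\phi,\psi$, each with exactly two inflection points, such that $\mu_\phi=\mu_\psi$ and $\phi=O(e^{-cx^2})$ for some $c>0$.*

*(i) For every $\kappa>1$ and every $p>0$, with $\psi=O(|x|^{-p})$.*

*(ii) For every $\kappa$ in a dense subset of $(1,\infty)$, with $\psi=O(e^{-cx^2})$.*

*Proof.* **Step 1: construction.** Take $\nu=1$, and let $F$ be the eigenprofile with two zeros and positive tails. By uniqueness it is even, with zeros $\pm\zeta$, and its exponent satisfies $\lambda>2$. Put $a=\zeta/\underline\sigma$ and $b=\zeta/\overline\sigma$. Then
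$$a=\kappa b,\qquad\mathcal E_1(-a,a)=\mathcal E_1(b,\infty). \tag{5.1}$$

For odd $j\ge3$, let $\lambda'=\mathcal E_j(-a,a)+\frac12$, and let $H$ be a nonzero even $C^1$ solution of
$$\sigma^2(F)H''+yH'+\lambda'H=0 .$$
Then $H(\pm\zeta)=0$ and $H=O(|y|^{-\lambda'})$. Choose the sign of $H$ so that its tails are positive. The quotient $H/F$ extends continuously to $\mathbb R$ and is positive at infinity. Hence $\epsilon H/F\ge-\frac12$ for some $\epsilon>0$.

For $\delta\in\{0,\epsilon\}$ and $T=1+t$, set
$$w_\delta(t,x)=T^{-\lambda/2}F(x/\sqrt T)+\delta\,T^{-\lambda'/2}H(x/\sqrt T).$$
Since $\lambda'>\lambda$, both functions have the sign of $F(x/\sqrt T)$ for all $t\ge0$. Both therefore solve (2.2).

The function $h=H/\sigma^2(F)$ is continuous and satisfies $H''+(yh)'+(\lambda'-1)h=0$. So $\int h=0$, and $\int yh=0$ by symmetry. The same holds with $F$ in place of $H$. It follows that
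$$u_\delta(t,x)=\int_{-\infty}^x(x-x')\,\beta(w_\delta(t,x'))\,dx'$$
is even and bounded. It satisfies $\partial_tu_\delta=\frac12w_\delta=G(\partial_x^2u_\delta)$.

Put $\phi=u_0(0,\cdot)$ and $\psi=u_\epsilon(0,\cdot)$. They are not proportional, their second derivatives vanish only at $\pm\zeta$, and $\mu_\phi=\mu_\psi$ by Lemma 2.1. The function $\phi$ has Gaussian decay, and $\psi=O(|x|^{2-\lambda'})$. Taking $j$ large proves (i).

**Step 2: density.** The tails of $H$ are recessive, so that $\psi$ has Gaussian decay, whenever
$$\mathcal E_j(-a,a)=\mathcal E_l(b,\infty)\quad\text{for some }l. \tag{5.2}$$
Fix $1<\kappa_1<\kappa_2$. By (5.1), $a$ determines $\kappa$, so the corresponding values $a_1,a_2$ differ. For fixed $a$ and $b$,
$$\mathcal E_j(-a,a)=(j\pi/2a)^2+O(1),\qquad\mathcal E_l(b,\infty)=2l+O(\sqrt l).$$
The second formula holds because $\mathcal E_l(0,\infty)=2l-\frac12$ and the corresponding eigenfunction has $O(\sqrt l)$ zeros in $(0,b)$.

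Choose $\theta$ strictly between $(\pi/2a_1)^2$ and $(\pi/2a_2)^2$, and put $l=\lfloor\theta j^2/2\rfloor$. For large odd $j$, the difference of the two sides of (5.2) has opposite signs at $\kappa_1$ and $\kappa_2$. It is continuous in $\kappa$ by the proof of Proposition 3.1, so it vanishes in between. $\square$

Combining Proposition 3.1 with Theorems 4.1 and 5.1 gives the following.

**Corollary 5.1.** *The set of ratios $\kappa>1$ for which two non-proportional measurements in $\mathcal D_f$ have the same responsive distribution is countable and dense in $(1,\infty)$.*

## 6 Conclusions

For rapidly decaying measurements with finitely many inflection points, the responsive distribution retains all of the measurement except its scale, provided that the volatility ratio is not resonant. The ratios at which more is lost are countable but dense.

Several questions remain. We have not shown that any specific ratio is non-resonant, nor that every resonant ratio admits a counterexample. Our counterexamples have Gaussian tails, so it is possible that compactly supported measurements are determined at every ratio. We have also not treated the case in which both measurements have infinitely many inflection points.

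## References

[1] B. Allen and M. Kon. The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.

[2] S. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* 115, 1990.

[3] S. N. Armstrong and M. Trokhimtchouk. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. *Calc. Var. Partial Differential Equations* 38, 2010.

[4] L. A. Caffarelli and U. Stefanelli. A counterexample to $C^{2,1}$ regularity for parabolic fully nonlinear equations. *Comm. Partial Differential Equations* 33, 2008.

[5] Z. Chen, L. G. Epstein and G. Zhang. A central limit theorem, loss aversion and multi-armed bandits. *J. Econom. Theory* 209, 2023.

[6] V. A. Galaktionov. *Geometric Sturmian Theory of Nonlinear Parabolic Equations and Applications*. Chapman & Hall/CRC, 2004.

[7] D. Henry. Some infinite-dimensional Morse–Smale systems defined by parabolic partial differential equations. *J. Differential Equations* 59, 1985.

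[8] M. Hu, S. Peng and Y. Song. Stein type characterization for $G$-normal distributions. arXiv:1603.04611.

[9] S. Kamin, L. A. Peletier and J. L. Vázquez. On the Barenblatt equation of elasto-plastic filtration. *Indiana Univ. Math. J.* 40, 1991.

[10] S. N. Kruzhkov. Nonlinear parabolic equations in two independent variables. *Trans. Moscow Math. Soc.* 16, 1967.

[11] N. V. Krylov. *Nonlinear Elliptic and Parabolic Equations of the Second Order*. Reidel, 1987.

[12] G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[13] H. Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 29, 1982.

[14] A. de Pablo, F. Quirós and J. D. Rossi. On the elasto-plastic filtration equation. arXiv:2512.09298.

[15] Z. Pei, S. Peng, X. Yue and X. Zheng. Responsive distribution of G-normal random variables. arXiv:2604.09103.

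[16] S. Peng. *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

[17] J. Prüss and G. Simonett. *Moving Interfaces and Quasilinear Parabolic Evolution Equations*. Birkhäuser, 2016.

[18] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[19] A. L. Yuille and T. Poggio. Fingerprints theorems for zero crossings. *J. Opt. Soc. Amer. A* 2, 1985.

## Appendix A: Full Proofs of the Auxiliary Results

### A.1 Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Put $D=w-\hat w$. Suppose that a component $\Omega$ of $\{D>0\}$ in the strip misses the line $t=t_1$. Under the second hypothesis, $\Omega$ is then bounded. Set $d=(\beta(w)-\beta(\hat w))1_\Omega$ and $\chi=1/\cosh x$.

Multiply the difference of the two equations by $\theta(D)1_\Omega\chi$, where $\theta$ is Lipschitz, nondecreasing and zero on a neighbourhood of $(-\infty,0]$. Integrate by parts, discard the nonpositive term containing $\theta'(D)D_x^2$, and let $\theta\uparrow1_{(0,\infty)}$. This gives
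$$\frac d{dt}\int d\,\chi\,dx\le\frac12\int D1_\Omega\,\chi''\,dx\le\frac{\overline\sigma^2}2\int d\,\chi\,dx .$$
Since $d(t_1)=0$, we get $d\equiv0$, a contradiction. The same argument applies to $\{D<0\}$.

Hence points at which $D(t_2)$ alternates in sign can be joined to $t=t_1$ by paths on which the sign is constant. Consecutive paths are disjoint, so their endpoints have the same order. Thus $S(D(t_1))\ge S(D(t_2))$, and likewise on every subinterval. $\square$

*Proof of Lemma 2.3.* Let $K=S(w(t_0))$. Choose points $p_0<\dots<p_K$ at which $w(t)$ alternates strictly for $t_0\le t\le t_0+\delta$. By Lemma 2.2 there are no further sign changes. So $w$ has constant sign outside $[p_0,p_K]$, and by the strong maximum principle it has no zeros there for $t>t_0$.

Consider $[p_{i-1},p_i]$, say with $w(t,p_{i-1})>0$. Suppose that over an open time interval it contains a continuous curve of simple zeros. There is only one sign change, so $w\ge0$ on the left of the curve and $w\le0$ on the right. By the strong maximum principle there are no other zeros in $[p_{i-1},p_i]$. Together with the implicit function theorem, this proves (ii).

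For (i), it remains to find such a curve within any given open time interval $J$; we then shrink $J$ successively for $i=1,\dots,K$. Let $g(t)$ be the first zero after $p_{i-1}$. It is lower semicontinuous. Fix $\bar t\in J$. For large $L$, the function $g(t)+L(t-\bar t)^2$ attains its minimum over $\overline J$ at an interior point $\tau$. A parabola then touches the zero set from the left at $(\tau,g(\tau))$. Hopf's lemma gives $w_x<0$ at that point, and the implicit function theorem gives the curve. $\square$

### A.2 Proofs of Lemma 2.5 and Proposition 2.1

*Proof of Lemma 2.5.* After a reflection, $0<c\le w_x\le C$ on a rectangle around the zero. For small $|\xi|$, define $P(t,\xi)$ by $\beta(w(t,P))=\xi$. Then $P_\xi=\sigma^2(\xi)/w_x$ and $P_t=-w_t/w_x\in L^2$, and (2.2) becomes
$$P_t=-\tfrac12\big(\sigma^2(\xi)/P_\xi\big)_\xi .$$
The difference quotients $Y=(P(t+h,\xi)-P(t,\xi))/h$ are bounded in $L^2$ and solve
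$$Y_t=\frac12\Big(\frac{\sigma^2(\xi)}{P_\xi(t,\xi)P_\xi(t+h,\xi)}\,Y_\xi\Big)_\xi .$$
This equation is uniformly parabolic, so the De Giorgi–Nash theorem gives an interior Hölder bound for $P_t$. Hence $w_t$ and $w_{xx}$ are bounded, and the zero curve $P(t,0)$ has a Hölder continuous derivative. By (P1) these bounds are uniform along a convergent sequence of solutions, which gives the $C^1$ convergence. $\square$

*Proof of Proposition 2.1.* Let $[t_1,t_*)$ be the largest interval on which all times are regular and the zeros form $K$ continuous curves. It is nontrivial by Lemma 2.3.

**Step 1: no curve escapes in finite time.** Suppose that $t_*<\infty$, and say that $w>0$ to the right of $\gamma_K$. The other sign and the left side are treated in the same way.

Choose $\tau<t_*$ with $3\overline\sigma^2(t_*-\tau)<\underline\sigma^2(\tau-t_1)$, and take $L>\max_{[t_1,\tau]}\gamma_K$. On $[t_1,\tau]\times[L,\infty)$, $w$ is a positive solution of a heat equation. Comparison with a complementary error function gives
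$$w(\tau,x)\ge\exp\Big(-\frac{x^2}{\underline\sigma^2(\tau-t_1)}\Big)\quad\text{for large }x.$$
On $[\tau,t_*]\times[L,\infty)$, the function $\operatorname{erfc}\big((x-L)/(\overline\sigma\sqrt{2(t-\tau)})\big)$ is convex in $x$, and hence a supersolution of (2.1). Therefore
$$w(t,x)\ge-\exp\Big(-\frac{x^2}{3\overline\sigma^2(t_*-\tau)}\Big)\quad\text{for large }x\text{ and }\tau\le t\le t_* .$$

Consider the box $[\tau,t_*]\times[x_0-\frac\pi2,x_0+\frac\pi2]$. Let $\delta$ and $-\epsilon$ be the minima of the two lower bounds on it. Then $\epsilon/\delta\to0$ as $x_0\to\infty$. Comparison on the box gives
$$w\ge-\epsilon+\delta e^{-\overline\sigma^2(t-\tau)/2}\cos(x-x_0).$$
So $w(t,x_0)>0$ for large $x_0$. Thus all zeros stay in a bounded interval, up to and including time $t_*$.

If the zeros of $w(t_*)$ were all simple, there would be exactly $K$ of them, by $C^1$ convergence. Lemma 2.3(ii) would then extend the interval. This proves (ii).

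**Step 2: analyticity.** We use [17, Theorem 5.2.1], which rests on Angenent's parameter trick [2]. It states the following.

> Let $X_1\subset X_0$ be densely embedded Banach spaces, let $1<p<\infty$, and let $O$ be open in $(X_0,X_1)_{1-1/p,p}$. Let $(\mathcal A,\mathcal F):O\to\mathcal L(X_1,X_0)\times X_0$ be real analytic. Suppose that $h\in W^{1,p}(J;X_0)\cap L^p(J;X_1)$ takes values in $O$ and solves $h'+\mathcal A(h)h=\mathcal F(h)$, and that each $\mathcal A(h(t))$ has maximal $L^p$-regularity. Then $h$ is real analytic from the interior of $J$ into $X_1$.

Fix $t_0\in(t_1,t_*)$, and let $x_i=\gamma_i(t_0)$. For a short interval $J$ around $t_0$, Lemmas 2.4 and 2.5 and interior estimates for the heat equation give
$$w\in W^{1,\infty}(J;L^2)\cap L^\infty(J;H^2)\cap C(J;C_b^1).$$

Choose smooth cutoffs $0\le\chi_i\le1$ with $\chi_i(x_i)=1$, having disjoint compact supports on which $w_x(t_0,\cdot)$ has a constant strict sign $e_i$. Put $a=-\sum e_i\chi_i$ and $b=1-\sum\chi_i$. Then $b-aw_x(t_0,\cdot)$ is bounded below by a positive constant.

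Take $g\in C_c^\infty$ close to $w(t_0)$ in $C_b^1$, with $g(x_i)=0$. After shrinking $J$, the equation
$$w(t,\Phi)=\Psi,\qquad\Phi=\xi+a(\xi)h,\quad\Psi=g(\xi)+b(\xi)h,$$
has a unique small solution $h(t,\xi)$. It is small in $C_b^1$ and belongs to $W^{1,\infty}(J;L^2)\cap L^\infty(J;H^2)$. The map $\xi\mapsto\Phi$ is an increasing diffeomorphism, and
$$\gamma_i(t)=x_i-e_i\,h(t,x_i).$$
In particular, $\sigma(w(t,\Phi))=\sigma(w(t_0,\xi))=:\sigma_0(\xi)$ does not depend on $t$. With $Q=\Psi_\xi/\Phi_\xi$, equation (2.2) becomes
$$h_t=\frac{\sigma_0^2(\xi)}{2\Phi_\xi^2}\left[h_{\xi\xi}+\frac{g''+b''h+2b'h_\xi-Q\,(a''h+2a'h_\xi)}{b-aQ}\right].$$

Take $X_0=L^2(\mathbb R)$, $X_1=H^2(\mathbb R)$ and $p>4$. The interpolation space then embeds in $C_b^1$. The coefficients are rational in $(h,h_\xi)$, their denominators stay away from zero, and the lower-order term has compact support. So the analyticity hypothesis holds.

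An operator $-c(\xi)\partial_\xi^2$, with $c$ measurable and bounded between positive constants, is nonnegative and self-adjoint in $L^2(d\xi/c)$ with domain $H^2$. It therefore has maximal $L^p$-regularity on bounded intervals. Hence $h$, and with it each $\gamma_i$, is analytic near $t_0$. $\square$

### A.3 Proof of Lemma 3.1

For (i), consider the right side of $y_0$. Let $y_1<y_2<\cdots$ be the successive zeros, and let $\sigma_i$ be the volatility just after $y_i$. Let $\ell_i(y,y')$ be the lowest Dirichlet eigenvalue of (3.3) on $(y,y')/\sigma_i$. For $i=0$ we impose instead, at $y_0$, the Robin condition given by the Cauchy data. This condition does not depend on $\lambda$.

By Sturm–Liouville theory, $y_{i+1}$ exists exactly when $\mathcal E>\ell_i(y_i,\infty)$, and it is then determined by $\ell_i(y_i,y_{i+1})=\mathcal E$. The profile is zero-free and recessive after $y_i$ exactly when $\mathcal E=\ell_i(y_i,\infty)$.

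We claim that $y_i$ is defined on a half-line $\mathcal E>\mathcal E^{(i)}$, is continuous and decreasing there, and tends to $+\infty$ as $\mathcal E\downarrow\mathcal E^{(i)}$. This holds for $i=1$ with $\mathcal E^{(1)}=\ell_0(y_0,\infty)$. If it holds for $i$, then $\mathcal E-\ell_i(y_i(\mathcal E),\infty)$ increases continuously from $-\infty$ to $+\infty$. Its unique zero is $\mathcal E^{(i+1)}>\mathcal E^{(i)}$, and domain monotonicity gives the claim for $i+1$.

Every bounded nodal interval has length at least $\pi\underline\sigma/\sqrt{\mathcal E}$ and meets $|y|\le2\overline\sigma\sqrt{\mathcal E}$. So a profile has finitely many zeros, and $\mathcal E^{(i)}\to\infty$. This proves (i).

For (ii), run the same induction with $y_0=-\infty$ and a recessive left tail of the given sign. The eigenprofile with $k$ zeros occurs exactly at $\mathcal E^{(k+1)}$. The first two values are $\mathcal E_1(\mathbb R)=\frac12$ and $\mathcal E_1(0,\infty)=\frac32$, the latter with its zero at the origin. $\square$

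### A.4 Proof of Theorem 3.1

Let $K=S(W(s_0))$. By Sturm comparison in (3.3), we can choose $\Lambda>0$ so that every profile with $\lambda\ge\Lambda$ has more than $K+2$ zeros. Choose $R$ so that (3.6) holds and $(-R,R)$ contains the zeros of all eigenprofiles with at most $K+2$ zeros. We shall take $m(s)=|W(s)|_R$.

**Step 1: a lower bound.** Let $V$ be any solution of (3.1) of polynomial growth, with $V(r)\not\equiv0$ and $S(V(r))\le K$. We claim that
$$|V(s)|_R>0\ \text{ for }s>r,\qquad e^{\Lambda s}|V(s)|_R\to\infty. \tag{A.1}$$

Take a regular time $s_1>r$, arbitrarily close to $r$, at which $V$ has $j\le K$ zeros. Let $F$ be the eigenprofile with $j+2$ zeros whose tails have signs opposite to those of $V(s_1)$. Its exponent satisfies $\lambda<\Lambda$.

For small $\epsilon>0$, the function $V(s_1)-\epsilon F$ has exactly $j$ zeros. By Lemma 2.2, $V(s)-\epsilon e^{-\lambda(s-s_1)}F$ has at most $j$ sign changes for $s\ge s_1$. Fix $j+3$ points of $[-R,R]$ at which $F$ alternates. At one of them we must have $|V(s)|\ge\epsilon e^{-\lambda(s-s_1)}|F|$. This proves (A.1).

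**Step 2: compactness.** By (A.1), Lemma 3.2 applies to $W$. We claim that $\overline M/M$ is bounded for large $s$.

Otherwise $M(r_n)/\overline M(r_n)\to0$ for some $r_n\to\infty$. Choose $s_n\le r_n$ with $M(s_n)=\overline M(r_n)$. These are record times tending to infinity. Let $V$ be a limit along them, so that $|V(0)|_R=1$ and $S(V(0))\le K$. If $r_n-s_n$ has a finite limit point $r$, then $|V(r)|_R=0$. If $r_n-s_n\to\infty$, then $e^{\Lambda s}|V(s)|_R\le1$ for all $s\ge0$. Both cases contradict (A.1).

Together with (3.8), the claim gives
$$\|W(r)\|\le Ce^{\Lambda(s-r)}|W(s)|_R\qquad(r\le s,\ r\text{ large}). \tag{A.2}$$
Taking $r=s$ gives the last assertion of the theorem.

Let $\mathcal X$ be the set of locally uniform limits of $W(s+\cdot)/|W(s)|_R$ as $s\to\infty$. By (3.7), (A.2) and (P1), it is nonempty and compact. Its elements are solutions on $\mathbb R^2$ satisfying (3.7) and (A.2) for all $r\le s$. It is invariant under the normalized shifts $V\mapsto V(s+\cdot)/|V(s)|_R$.

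**Step 3: limits with the fewest sign changes.** Put
$$k=\min_{V\in\mathcal X}S(V(0)),\qquad\mathcal X_0=\{V\in\mathcal X:S(V(s))=k\text{ for all }s\}.$$
The set $\mathcal X_0$ is invariant, and it is compact by lower semicontinuity of $S$. It is nonempty, since it contains every limit of forward shifts of a minimizer.

By compactness and invariance, there is $R_1\ge R$ such that each $V(s)$ with $V\in\mathcal X_0$ alternates at $k+1$ points of $(-R_1,R_1)$. By the strong maximum principle, $V$ has no zeros in $|y|\ge R_1$. Compactness then gives, for each $R'\ge R_1$,
$$|V(s,\pm R')|\ge c(R')\,|V(s)|_R\qquad(V\in\mathcal X_0,\ s\in\mathbb R), \tag{A.3}$$
with $c(R')>0$.

Each $V\in\mathcal X_0$ also admits times $s_n^\pm\to\pm\infty$ along which $V/|V|_R$ converges in $C^1_{\rm loc}$ to a function with exactly $k$ zeros, all simple. To obtain them, take a limit of normalized shifts and then a regular time of that limit.

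**Step 4: Cauchy data of elements of $\mathcal X_0$.** Let $V\in\mathcal X_0$ and $V(0,y_0)\ne0$. Let $F_\lambda$ be the profile with the Cauchy data of $V(0)$ at $y_0$. We claim that some $F_\lambda$ is an eigenprofile. Suppose not, so that the sequences $\lambda_i^+$ and $\lambda_i^-$ of Lemma 3.1 are disjoint.

*Choice of $\lambda$.* Let $k_\pm$ and $n_\pm(\lambda)$ count the sign changes of $V(0)$ and of $F_\lambda$ on the two sides of $y_0$. Put $\epsilon_\pm=1$ if $n_\pm\equiv k_\pm\pmod2$, and $\epsilon_\pm=0$ otherwise. Thus $\epsilon_\pm=1$ exactly when the corresponding tails of $V$ and $F_\lambda$ have the same sign.

The number $k_\pm+\epsilon_\pm-n_\pm$ is odd, and it is positive when $n_\pm=0$. It drops by $0$ or $2$ when $n_\pm$ increases by one. The sum of the two numbers is therefore even, starts at $2$ or more, and tends to $-\infty$ in steps of at most $2$. So there is an open interval of $\lambda$ on which both tails are dominant and
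$$N:=S(F_\lambda)=k+\epsilon_++\epsilon_- .$$
Since $N\le K+2$, we have $\lambda<\Lambda$. Hence $|F_\lambda|/\omega\to\infty$ at both ends.

Pass to a subsequence along which $-\log|V(s_n^+)|_R/s_n^+$ has a limit $\ell_+$, and put
$$\ell_-=\liminf_{s\to-\infty}\frac{\log|V(s)|_R}{|s|}.$$
Choose $\lambda$ in the interval with $\lambda\ne\ell_\pm$ and $F_\lambda''(y_0)\ne V_{yy}(0,y_0)$. This excludes at most three values. Write $F=F_\lambda$ and $D=V-e^{-\lambda s}F$. For large $|y|$, $D$ has the sign of $-F$, locally uniformly in $s$. So Lemma 2.2 applies to $D$.

*Late times.* Along $s_n^+$, the quantity $e^{\lambda s}|V(s)|_R$ tends to $0$ or to $\infty$. In the first case $D$ inherits the $N$ sign changes of $F$. In the second it inherits $k$ sign changes from $V$ and has $\epsilon_++\epsilon_-$ more in the tails. In both cases $S(D(0))\ge N$.

At $(0,y_0)$ we have $D=D_y=0$ and $D_s=\sigma^2(V)D_{yy}\ne0$. So two additional sign changes are present near $y_0$ just before time $0$. Hence
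$$S(D(s))\ge N+2\qquad\text{for all }s<0. \tag{A.4}$$

*Early times, $\lambda>\ell_-$.* Along some sequence $s\to-\infty$, (A.2) and (P1) show that $e^{\lambda s}V(s)\to0$ in $\|\cdot\|$ and in $C^1_{\rm loc}$. Then $D(s)$ eventually has exactly $N$ zeros, contradicting (A.4).

*Early times, $\lambda<\ell_-$.* Now $e^{\lambda s}|V(s)|_R\to\infty$ as $s\to-\infty$. Take $R'\ge R_1$ beyond the zeros of $F$. By (A.3), there is $s_1$ such that $D(s,\pm R')$ has the sign of $V(s,\pm R')$ for all $s\le s_1$. For large $n$, $D(s_n^-)$ has exactly $k$ zeros in $[-R',R']$. To contradict (A.4), it suffices to show that for $s\le s_1$ the function $D(s)$ has at most $\epsilon_+$ sign changes in $[R',\infty)$; the left side is symmetric.

This is clear if $\epsilon_+=0$. If $\epsilon_+=1$, say that $V,F>0$ there. Then $D$ solves (3.5) with constant $A$ on $y>R'$. For $\tau<s\le s_1$, let $y_\tau$ be the first zero of $D(\tau)$ after $R'$. Let $Y^\tau$ be the bounded solution of the same equation, starting at time $\tau$, with zero boundary values at $R'$ and initial datum $D(\tau)^+1_{\{y>y_\tau\}}$.

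The function $D-Y^\tau$ has one sign change at time $\tau$, is positive at $R'$, and is negative for large $y$. By the classical Sturm theorem [13], it has at most one sign change at time $s$. The initial datum of $Y^\tau$ lies between $0$ and $V(\tau)$, so (3.6) and (A.2) give
$$0\le Y^\tau(s)\le e^{-(\Lambda+1)(s-\tau)}\|V(\tau)\|\,\omega\longrightarrow0\qquad(\tau\to-\infty).$$
Hence $D(s)$ has at most one sign change in $[R',\infty)$. This proves the claim.

**Step 5: elements of $\mathcal X_0$ are self-similar.** Let $V\in\mathcal X_0$, let $s$ be a regular time, and let $I$ be a nodal interval of $V(s)$. By invariance, Step 4 applies at every point of $I$.

There are only countably many eigenprofiles up to positive factors. So there are an eigenprofile $F$ and a nodal interval $J$ of $F$ such that the Cauchy data of $V(s)$ and $F$ are positively proportional at uncountably many points of $I\cap J$. Both functions are analytic on $I\cap J$, so their Wronskian vanishes there. Thus $V(s)$ is a positive multiple of $F$ on $I\cap J$, which forces $I=J$.

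The zeros of $V$ at regular times therefore lie in a countable set. By continuity they are constant on each interval of regular times given by Lemma 2.3(ii). On each nodal interval, $V$ is then a principal Dirichlet eigenfunction times an exponential in $s$. Continuity of $V_y$ makes the exponents equal, so $V(s)$ is an eigenprofile with $k$ zeros.

Regular times are dense, and the signs of the tails of $V$ do not change. By Lemma 3.1(ii), $V=e^{-\lambda s}F$ for a single eigenprofile $F$ with $|F|_R=1$.

**Step 6: uniqueness of the limit.** Fix $e^{-\lambda s}F\in\mathcal X_0$. For a solution $V$, put
$$d_V(s)=\big\|V(s)/|V(s)|_R-F\big\|_{C^1[-R,R]} .$$
Choose $\delta_0>0$ so that $d_V(s)\le\delta_0$ forces $V(s)$ to have exactly $k$ zeros in $[-R,R]$ and the sign of $F$ at $\pm R$. We claim that
$$V\in\mathcal X\ \text{ and }\ d_V\le\delta_0\text{ on }(-\infty,0]\quad\Longrightarrow\quad V=e^{-\lambda s}F. \tag{A.5}$$

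Say that $F(R)>0$. For $y\ge R$ and $\tau<s\le0$, comparison with (3.6) gives
$$V(s)\ge-e^{-(\Lambda+1)(s-\tau)}\|V(\tau)\|\,\omega .$$
Letting $\tau\to-\infty$, we get $V(s)\ge0$ there. The left tail is similar. Thus $S(V(s))=k$ for $s\le0$. By monotonicity and the minimality of $k$, this holds for all $s$. Step 5 now gives (A.5).

Suppose that $\limsup_{s\to\infty}d_W(s)>\delta$ for some $\delta\in(0,\delta_0)$. Since $e^{-\lambda s}F\in\mathcal X$, there are $r_n\to\infty$ with $d_W<\delta$ on $[r_n-n,r_n]$. Let $s_n$ be the first later time with $d_W(s_n)=\delta$. A limit $V\in\mathcal X$ along $s_n$ has $d_V\le\delta$ on $(-\infty,0]$ and $d_V(0)=\delta$, contradicting (A.5).

Hence $d_W\to0$. Applying (A.5) once more gives $\mathcal X=\{e^{-\lambda s}F\}$, which proves Theorem 3.1. $\square$
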